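# A Short Convergence Proof for Distributionally Robust Policy Gradient in Offline Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang et al. (2023) state that their offline policy gradient method, DROPO, approaches a stationary point at rate $O(1/T)$, up to an explicit statistical error. Their proof imports a generalization theorem for robust regression, which in turn rests on symmetrization, contraction and two concentration steps. We give a direct proof consisting of two algebraic identities, a one-sample exchange argument and one application of McDiarmid's inequality. The published statement needs a correction: its proof uses two premises that its hypotheses do not imply, and we show by examples that it is false if either is simply dropped. Our theorem needs neither premise. When they hold, it gives the published bounds in full and halves the error term in the convergence bound. It also gives the published convergence bound, with unchanged constants, under explicit conditions on the inner fit, the base distribution and the batch size.

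## 1 INTRODUCTION

Contextual bandits model decisions, such as recommendations or treatments, in which only the outcome of the chosen action is observed. When experimentation is costly, a policy must be learned from data logged by another policy. A reward model fitted to that data is then queried under a different distribution of actions.

The DROPO algorithm of Yang et al. (2023) handles this shift by refitting a distributionally robust reward model before every policy gradient step. Their Theorem 4.4 bounds the gradient error, and their Theorem 4.6 deduces convergence. The statistical work is delegated to Theorem 1 of Liu et al. (2020), which calls on the Rademacher theory of regression. This raises a question: *how much of that machinery does the convergence theorem need?*

We show that one concentration inequality and elementary algebra suffice. Writing out the whole argument also exposes two unstated premises. The published proof treats a batch average as an exact expectation, and the imported theorem treats a condition on second moments as a bound on the training error. The literal statement is false, so we prove a corrected one that covers every case in which these two steps are valid.

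The contributions are the following.

- **A simpler proof.** A three-line exchange argument replaces both symmetrization and contraction. Concentration is used once, and the ascent step is a completed square. The only result quoted is McDiarmid's inequality.
- **The full bounds.** Theorems 4.5 and 4.6 allow any batch size and any number of inner steps. Corollary 4.7 recovers the published inequalities with their constants.
- **Necessity of a correction.** Two examples, each with two contexts and two actions, show that neither premise can be omitted from the published statement.

## 2 RELATED WORK

**Robust Regression in Bandits** The reward model is due to Chen et al. (2016) and was brought to off-policy evaluation by Liu et al. (2019). Liu et al. (2020) state the generalization bound used by Yang et al. (2023). Guo et al. (2024) state a reward bound of the same form, and Guo et al. (2025) state a convergence bound of the same form for a constrained method. We keep the plan of Yang et al., passing from reward error to gradient error to stationarity.

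**Rademacher Bounds** The standard proof for the squared loss introduces a ghost sample, symmetrizes, and removes the loss by the contraction lemma. It applies McDiarmid's inequality separately to the deviation and to the empirical complexity (Ledoux and Talagrand, 1991; Bartlett and Mendelson, 2002; Mohri et al., 2018). Our Lemma A.1 is this known bound, with $\log(1/\delta)$ in place of $\log(2/\delta)$.

Our proof of it merges two classical devices. One is the two-point formula used to prove contraction one coordinate at a time (Meir and Zhang, 2003; Maurer, 2016). The other is the resampling of one observation, familiar from stability arguments (Bousquet and Elisseeff, 2002). Concentrating a deviation jointly with its data-dependent penalty is also an existing idea; see Bartlett et al. (2002).

**Biased Gradient Methods** Separating bias from variance in the smoothness inequality is standard; see Lemma 2 of Ajalloeian and Stich (2020). Appendix A.2 is a version of that calculation, arranged to produce the published coefficient $4/(T\eta)$.

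## 3 PROBLEM SETUP

A context $x$ is drawn from $P_x$, an action $a$ from a policy, and a possibly noisy reward $r$ from a fixed law given $(x,a)$. Write $\mathbb E_{\pi_\theta}$ for expectation when the policy is $\pi_\theta$. As in Yang et al. (2023), the value and its gradient are

$$V(\theta)=\mathbb E_{\pi_\theta}[r],\qquad \nabla V(\theta)=\mathbb E_{\pi_\theta}[r\,\nabla\log\pi_\theta(a|x)].$$

The dataset $S$ consists of $N$ independent triples $z_i=(x_i,a_i,r_i)$ generated by a logging policy $\beta$. We write $P$ for expectation over a fresh logged triple and $P_N$ for the average over $S$. For independent uniform signs $\xi_i$, the empirical Rademacher complexity of a class $\mathcal F$ is

$$\hat{\mathfrak R}_S(\mathcal F)=\mathbb E_\xi\sup_{f\in\mathcal F}\frac1N\sum_{i=1}^N\xi_i f(x_i,a_i)\ \ge 0.$$

We adopt the usual measurability convention that every member of $\mathcal F$ is a pointwise limit of a sequence from one countable subclass.

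## 4 ANALYSIS OF DISTRIBUTIONALLY ROBUST POLICY OPTIMIZATION

We first recall the two components of DROPO and then state the guarantees.

### 4.1 The Policy Gradient Estimator

At step $t=1,\dots,T$, DROPO fits a reward model $\mu_t$. It then draws $m$ fresh independent pairs $(\tilde x_j,\tilde a_j)$ from $P_x$ and $\pi_{\theta_t}$, and sets

$$\hat g_t=\frac1m\sum_{j=1}^m\mu_t(\tilde x_j,\tilde a_j)\nabla\log\pi_{\theta_t}(\tilde a_j|\tilde x_j),\qquad \theta_{t+1}=\theta_t+\eta\hat g_t .$$

We write $m=\infty$ when the average is replaced by its expectation. For finite $m$, let $H$ be a bound on all $|\mu_t|$. For $m=\infty$ no such bound is needed, and $H^2/m$ means $0$.

### 4.2 The Reward Model

Fix features $\phi(x,a)$ and a base distribution $\mathcal N(\mu_0,\sigma_0^2)$. Let $w(x,a)$ be the ratio $\beta(a|x)/\pi_{\theta_t}(a|x)$, or an estimate of it. The model at step $t$ has parameters $(\rho_r,\rho_x)$, and its variance and mean are

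$$\sigma_t^2=(2w\rho_r+\sigma_0^{-2})^{-1},\qquad \mu_t=\sigma_t^2\,(-2w\,\rho_x^\top\phi+\mu_0\sigma_0^{-2}).\tag{4.1}$$

As in the published theorem, we assume throughout that $w\ge R>0$ and $\rho_r\ge B>0$ at every step. Thus

$$\sigma_t^2\le v:=(2RB+\sigma_0^{-2})^{-1}.$$

An inner loop fits the parameters by descending along the moment residuals

$$D_r=P_N[r^2-\mu_t^2-\sigma_t^2],\qquad D_x=P_N[(r-\mu_t)\phi].$$

The slack allowed in the moment constraints is denoted by $\lambda\ge0$.

The residual $D_r$ controls the average of $r^2-\mu_t^2$, whereas the analysis needs the average of $(r-\mu_t)^2$. The next proposition accounts for the difference.

**Proposition 4.1.** *At every step, whether or not the inner loop has converged,*

$$P_N(r-\mu_t)^2\le v+\Delta_t+\zeta,\qquad\text{where}\quad \Delta_t=D_r+\frac{2\rho_x^\top D_x}{\rho_r},\quad \zeta=\frac{P_N(r-\mu_0)^2}{4RB\sigma_0^2}.$$

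The proof is in Appendix A.1. Call a number $\Lambda$, possibly depending on $S$, **admissible** if, almost surely given $S$,

$$P_N(r-\mu_t)^2\le v+\Lambda\qquad\text{for all }t\le T.$$

By Proposition 4.1, every upper bound on the numbers $\Delta_t+\zeta$ is admissible. If the inner loop has converged, then $\Delta_t=0$ and we may take $\Lambda=\zeta$.

### 4.3 Convergence Analysis

The first two assumptions are those of Yang et al. (2023).

**Assumption 4.2.** *For all $\theta,x,a$, we have $\|\nabla\log\pi_\theta(a|x)\|\le G$.*

**Assumption 4.3.** *For all $t,x,a$, we have $\pi_{\theta_t}(a|x)\le W\beta(a|x)$.*

The third spells out their hypothesis that $\mathcal F$ is a reward function class of diameter $M$.

**Assumption 4.4.** *The class $\mathcal F$ is fixed before $S$ is drawn and contains every $\mu_t$. For all $f,g\in\mathcal F$ and every possible logged triple, $|f(x,a)-g(x,a)|\le M$ and $|f(x,a)-r|\le M$.*

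The second inequality follows from the first when the reward function, or each realization of it, belongs to $\mathcal F$. As in Liu et al. (2020), the diameter is taken over all possible inputs.

Fix $\delta\in(0,1)$ and define

$$\varepsilon(\Lambda)=v+\Lambda+4M\hat{\mathfrak R}_S(\mathcal F)+C_\delta,\qquad C_\delta=3M^2\sqrt{\frac{\log(2/\delta)}{2N}}.$$

Let $\hat T$ be independent and uniform on $\{1,\dots,T\}$. In the rest of this section, expectations are conditional on $S$. Theorems 4.4 and 4.6 of Yang et al. assert that, with probability at least $1-\delta$,

$$\mathbb E\|\hat g_t-\nabla V(\theta_t)\|^2\le G^2W\varepsilon(\lambda),\tag{Y1}$$

and, if $V$ is $L$-smooth and $\eta=1/(4L)$,

$$\mathbb E\|\nabla V(\theta_{\hat T})\|^2\le\frac{4}{T\eta}\mathbb E[V(\theta_{T+1})-V(\theta_1)]+3G^2W\varepsilon(\lambda).\tag{Y2}$$

We have written an expectation on the right of (Y2) because $\theta_{T+1}$ is random for finite $m$.

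Our first theorem concerns the gradient estimator.

**Theorem 4.5.** *Under Assumptions 4.2–4.4, there is an event of probability at least $1-\delta$ over $S$ on which, for every admissible $\Lambda$ and every $t\le T$,*

$$\mathbb E\|\hat g_t-\nabla V(\theta_t)\|^2\le G^2W\varepsilon(\Lambda)+\frac{G^2H^2}{m}.$$

Appendix A.1 contains the proof. Convergence holds on the same event.

**Theorem 4.6.** *Suppose in addition that $V$ is $L$-smooth and $\eta=1/(4L)$. On the event of Theorem 4.5, for every admissible $\Lambda$,*

$$\mathbb E\|\nabla V(\theta_{\hat T})\|^2\le\frac{4}{T\eta}\mathbb E[V(\theta_{T+1})-V(\theta_1)]+\frac32G^2W\varepsilon(\Lambda)+\frac{G^2H^2}{2m}.$$

**Corollary 4.7.** *In the setting of Theorem 4.6, the following hold on the same event.*

1. *If $m=\infty$ and $\lambda$ is admissible, then (Y1) and (Y2) hold, the latter with $3/2$ in place of $3$. For admissibility it suffices that $\Delta_t+\zeta\le\lambda$ for all $t$.*
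2. *Inequality (Y2) holds whenever*

$$\Delta_t\le2\lambda\ \text{ for all }t,\qquad \sigma_0^2\ge\max\Big\{P_N(r-\mu_0)^2,\ \frac1{2RB}\Big\},\qquad m\ge\frac{H^2\sqrt N}{5WM^2}.$$

Both results are proved in Appendix A.2.

**Remark 4.8.** The two conditions in part 1 are the premises of the published argument. The first equality in the proof of Theorem A.2 of Yang et al. discards the sampling variance of $\hat g_t$. Their imported Lemma A.1 uses $v+\lambda$ in place of the training error. Part 2 requires neither premise. For example, its first two conditions hold for rewards in $[0,1]$ when $\mu_0=1/2$, $\sigma_0=1$, $RB\ge1/2$ and the inner loop has converged.

## 5 COUNTEREXAMPLES

Each example below satisfies Assumptions 4.2–4.4 and one of the two premises, yet violates both (Y1) and (Y2).

**Common setting** Let $x,a\in\{-1,1\}$, with $x$ uniform and mean reward $a$. Put

$$\pi_\theta(a|x)=\frac12+\frac a4(\cos\theta+x\sin\theta),\qquad \beta=\pi_{\theta_1}.$$

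Then $V(\theta)=\frac12\cos\theta$, so $L=\eta=1/2$. Since $\pi_\theta>1/7$ and $|\partial_\theta\pi_\theta|\le\sqrt2/4$, we may take $G=3$ and $W=7$. At $\theta_1$ we have $w\equiv1$, and we take $R=1$. In both examples the fit is exact, $D_r=D_x=0$, and $\lambda=0$. Fix $\delta$ and let $0<\tau\le1/2$.

**Exact gradients do not suffice.** Take $m=\infty$, $\theta_1=1$, $r=a$, $\phi\equiv0$, $\mu_0=2$ and $\sigma_0=\tau$. With $\kappa=(1+2\rho_r\tau^2)^{-1}$, the model has constant mean $2\kappa$ and variance $\kappa\tau^2$. Choose $B=\rho_r>0$ so that $\kappa$ is the root in $(0,1/2)$ of $4\kappa^2+\kappa\tau^2=1$. Since $r^2=1$, both moment residuals vanish on every dataset.

A constant reward model has zero policy gradient, so $\theta_t=1$ for all $t$. The left sides of (Y1) and (Y2) therefore equal $\sin^2(1)/4>1/6$, and the value difference in (Y2) is zero.

Let $\mathcal F$ consist of the function $a$ and the constant $2\kappa$. Then $M=2$ is valid, $\hat{\mathfrak R}_S(\mathcal F)\le N^{-1/2}$ and $v\le\tau^2$. Hence $\varepsilon(0)\to0$ as $\tau\to0$ and $N\to\infty$. For small $\tau$ and large $N$, both inequalities fail on every dataset and for every $T$.

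**A small training error does not suffice.** Fix a finite $m$. Take $T=1$, $\theta_1=0$, $\phi=a$, $\mu_0=0$ and $\sigma_0=1$. Let $r=a(1+\tau s)$, where $s$ is an independent uniform sign. The average $\bar s=P_Ns$ satisfies $|\bar s|<1$ with probability $1-2^{1-N}$. On this event the exact fit is

$$\mu_1=ca,\qquad c=1+\tau\bar s,\qquad \sigma_1^2=\tau^2(1-\bar s^2),$$

attained at $\rho_r=(\sigma_1^{-2}-1)/2$ and $\rho_x=-c/(2\sigma_1^2)$.

Take $B=(\tau^{-2}-1)/2$, so that $v=\tau^2$. The training error is $\sigma_1^2\le v$, so $\lambda=0$ is admissible. The class $\mathcal F=\{ba:1/2\le b\le3/2\}$ has $M=1$ and $\hat{\mathfrak R}_S(\mathcal F)\le N^{-1/2}$. Again $\varepsilon(0)\to0$.

Here $\nabla V(\theta_1)=0$, whereas

$$\hat g_1=\frac cm\sum_{j=1}^m\frac{\tilde x_j}{2+\tilde a_j}.$$

The summands are independent and centered, with magnitudes in $[1/3,1]$. Thus $\mathbb E\hat g_1^2\ge1/(36m)$ and $|\hat g_1|\le3/2$. Since $\cos y-1\le-y^2/4$ for $|y|\le1$,

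$$\frac4\eta\,\mathbb E[V(\theta_2)-V(\theta_1)]=4\,\mathbb E[\cos(\hat g_1/2)-1]\le-\frac1{144m}.$$

For small $\tau$ and large $N$, (Y1) fails and the right side of (Y2) is negative.

## 6 CONCLUSION AND FUTURE WORK

The convergence guarantee for DROPO follows from an identity for the training error, an exchange argument with one concentration step, and a completed square. This proof recovers the published bounds under their implicit premises and supplies correction terms when those premises fail. It would be useful to know which feature maps allow the term $\zeta$ to be removed for every base distribution.

## References

Ajalloeian, A. and Stich, S. U. (2020). On the convergence of SGD with biased gradients. *arXiv:2008.00051*.

Bartlett, P. L., Boucheron, S., and Lugosi, G. (2002). Model selection and error estimation. *Machine Learning*, 48:85–113.

Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482.

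Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, 2:499–526.

Chen, X., Monfort, M., Liu, A., and Ziebart, B. D. (2016). Robust covariate shift regression. In *AISTATS*, pages 1270–1279.

Guo, Y., Liu, H., Yue, Y., and Liu, A. (2024). Distributionally robust policy evaluation under general covariate shift in contextual bandits. *Transactions on Machine Learning Research*. arXiv:2401.11353.

Guo, Y., Luo, J., Gao, G., Agarwal, R., and Liu, A. (2025). Group-sensitive offline contextual bandits. *arXiv:2510.27123*.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, A., Liu, H., Anandkumar, A., and Yue, Y. (2019). Triply robust off-policy evaluation. *arXiv:1911.05811*.

Liu, A., Shi, G., Chung, S.-J., Anandkumar, A., and Yue, Y. (2020). Robust regression for safe exploration in control. In *Learning for Dynamics and Control*, pages 608–619.

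Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *arXiv:1605.00251*.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860.

Mohri, M., Rostamizadeh, A., and Talwalkar, A. (2018). *Foundations of Machine Learning*, second edition. MIT Press.

Yang, Z., Guo, Y., Xu, P., Liu, A., and Anandkumar, A. (2023). Distributionally robust policy gradient for offline contextual bandits. In *AISTATS*, PMLR 206:6443–6462.

## A PROOFS OF THE THEORETICAL RESULTS

We quote one result (McDiarmid, 1989). Let $Z$ be a function of $N$ independent variables that changes by at most $b$ when any one of them is changed. Then, with probability at least $1-\delta$,

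$$Z\le\mathbb EZ+b\sqrt{N\log(1/\delta)/2}.$$

### A.1 Reward and Gradient Estimation

*Proof of Proposition 4.1.* Rearranging (4.1) gives

$$-2\mu_t=\frac{2\rho_x^\top\phi}{\rho_r}+\frac{\mu_t-\mu_0}{w\rho_r\sigma_0^2}.$$

Substitute this for the factor $-2\mu_t$ in $(r-\mu_t)^2=r^2-\mu_t^2-2\mu_t(r-\mu_t)$ and average over $S$:

$$P_N(r-\mu_t)^2=P_N\sigma_t^2+\Delta_t+P_N\frac{(\mu_t-\mu_0)(r-\mu_t)}{w\rho_r\sigma_0^2}.$$

The numerator is at most $(r-\mu_0)^2/4$, because $pq\le(p+q)^2/4$. Now use $w\rho_r\ge RB$ and $\sigma_t^2\le v$. □

The next lemma passes from training error to population error. For $z=(x,a,r)$, write $e_f(z)=f(x,a)-r$.

**Lemma A.1.** *Under Assumption 4.4, with probability at least $1-\delta$,*

$$Z:=\sup_{f\in\mathcal F}\big(Pe_f^2-P_Ne_f^2\big)-4M\hat{\mathfrak R}_S(\mathcal F)\le3M^2\sqrt{\frac{\log(1/\delta)}{2N}}.$$

*Proof.* Replacing $f$ by $e_f$ leaves $\hat{\mathfrak R}_S$ unchanged, since $\mathbb E_\xi\sum_i\xi_ir_i=0$. For bounded $A:\mathcal F\to\mathbb R$, averaging over the two values of a sign $\xi$ gives

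$$K_A(z):=\mathbb E_\xi\sup_f\big[A(f)+4M\xi e_f(z)\big]=\sup_{f,g}\Big[\frac{A(f)+A(g)}2+2M\big(e_f(z)-e_g(z)\big)\Big].\tag{A.1}$$

**The mean.** We show $\mathbb EZ\le0$. By the convention in Section 3 and bounded convergence, it suffices to treat finite $\mathcal F$.

Let $z,z'$ be independent logged triples. Let $g$ maximize $A(h)+Pe_h^2-e_h(z)^2$ over $h\in\mathcal F$, with ties broken in a fixed order. Let $f$ be the maximizer with $z'$ in place of $z$. Then $f$ has the same law as $g$ and is independent of $z$. Consequently $\mathbb EA(g)=\mathbb EA(f)$ and $\mathbb E[Pe_g^2]=\mathbb E[e_f(z)^2]$, and so

$$\begin{aligned}
\mathbb E\sup_h\big[A(h)+Pe_h^2-e_h(z)^2\big]
&=\mathbb E\Big[\frac{A(f)+A(g)}2+e_f(z)^2-e_g(z)^2\Big]\\
&\le\mathbb E\Big[\frac{A(f)+A(g)}2+2M|e_f(z)-e_g(z)|\Big]\\
&\le\mathbb EK_A(z).
\end{aligned}$$

The last step holds because the supremum in (A.1) includes both orders of $f$ and $g$.

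Apply this inequality to $z_i$ for $i=1,\dots,N$ in turn, conditioning on the other variables and taking

$$A(h)=4M\sum_{j<i}\xi_je_h(z_j)+\sum_{j>i}\big(Pe_h^2-e_h(z_j)^2\big).$$

Each application replaces one centered loss by one signed term. After $N$ applications,

$$\mathbb E\sup_h\sum_{i=1}^N\big(Pe_h^2-e_h(z_i)^2\big)\le4MN\,\mathbb E\hat{\mathfrak R}_S(\mathcal F),$$

which says $\mathbb EZ\le0$.

**The fluctuation.** Since $|e_f-e_g|\le M$, formula (A.1) shows that $\sup A\le K_A(z)\le\sup A+2M^2$. Take $A(h)=4M\sum_{j\ne i}\xi_je_h(z_j)$ and average over these signs. It follows that changing $z_i$ moves $4M\hat{\mathfrak R}_S(\mathcal F)$ by at most $2M^2/N$. The other term of $Z$ moves by at most $M^2/N$, because $0\le e_f^2\le M^2$. McDiarmid's inequality with $b=3M^2/N$ finishes the proof. □

*Proof of Theorem 4.5.* Fix $S$ in the event of Lemma A.1. The lemma is uniform over $\mathcal F$, so it applies to every $\mu_t$, however that function depends on the data and on earlier batches. For admissible $\Lambda$ it gives $P(\mu_t-r)^2\le\varepsilon(\Lambda)$.

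Let $\mathbb E_t$ denote expectation given everything before the $t$-th batch, and put $g_t=\mathbb E_t\hat g_t$. Jensen's inequality and Assumptions 4.2 and 4.3 give

$$\|g_t-\nabla V(\theta_t)\|^2\le\mathbb E_{\pi_{\theta_t}}\big\|(\mu_t-r)\nabla\log\pi_{\theta_t}\big\|^2\le G^2W\,P(\mu_t-r)^2\le G^2W\varepsilon(\Lambda).\tag{A.2}$$

For finite $m$, the estimator $\hat g_t$ averages $m$ conditionally independent vectors of norm at most $GH$. For $m=\infty$ it equals $g_t$. In both cases,

$$\mathbb E_t\|\hat g_t-g_t\|^2\le G^2H^2/m.\tag{A.3}$$

Add the squared bias (A.2) to the variance (A.3) and take expectations. □

### A.2 Convergence of the Policy Iterates

*Proof of Theorem 4.6.* Write $u=\nabla V(\theta_t)$. Smoothness gives

$$V(\theta_{t+1})-V(\theta_t)\ge\eta\langle u,\hat g_t\rangle-\tfrac12L\eta^2\|\hat g_t\|^2.$$

Using $L\eta=1/4$ and (A.3), we obtain

$$\begin{aligned}
\frac4\eta\,\mathbb E_t[V(\theta_{t+1})-V(\theta_t)]+\frac{G^2H^2}{2m}
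&\ge4\langle u,g_t\rangle-\tfrac12\|g_t\|^2\\
&=\|u\|^2-\tfrac32\|g_t-u\|^2+\tfrac12\|g_t+u\|^2+\tfrac12\|g_t\|^2.
\end{aligned}$$

Drop the last two squares and apply (A.2). Taking expectations and averaging over $t=1,\dots,T$ telescopes the values and proves the theorem. □

*Proof of Corollary 4.7.* For part 1, take $\Lambda=\lambda$ and $m=\infty$ in Theorems 4.5 and 4.6. The sufficient condition for admissibility is Proposition 4.1.

For part 2, the condition on $\sigma_0^2$ gives $\zeta\le1/(4RB)\le v$. Hence $\Lambda=v+2\lambda$ is admissible by Proposition 4.1, and $\varepsilon(\Lambda)\le2\varepsilon(\lambda)-C_\delta$. Since $3\sqrt{(\log2)/2}>5/3$, we have $C_\delta\ge5M^2/(3\sqrt N)$. The condition on $m$ therefore gives $H^2/(2m)\le\frac32WC_\delta$. Thus

$$\frac32G^2W\varepsilon(\Lambda)+\frac{G^2H^2}{2m}\le3G^2W\varepsilon(\lambda),$$

and Theorem 4.6 yields (Y2). □
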